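# Discrete-time Rigid Body Pose Estimation based on a Lossless Convex Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the pose of a rigid body from measured velocities and arbitrary scalar observations of known beacons and inertial vectors. Full vector measurements, single components and monocular bearings are covered, and they may change or drop out at any instant. The discrete Lagrange-d'Alembert principle is applied to convex potentials in the quadratic moments of the attitude. The resulting filter is explicit, has constant gains and involves no switching. An algebraic lemma shows that passing to these moments loses no observability. Consequently, the filter converges from every initial state whenever the pose is uniformly distinguishable, even if the linearized system is unobservable. If the measurement residuals grow linearly with the pose error, convergence is globally exponential, with a linear noise gain. Each condition is necessary for the corresponding robust convergence property. No small-step approximation is used.

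**Keywords** Pose estimation · Lagrange-d'Alembert principle · Discrete-time Lyapunov methods · Moment relaxation

## 1 Introduction

A vehicle without satellite navigation must recover its pose from on-board inertial and optical sensors. These often provide only partial information: a camera sees the direction of a beacon but not its range, beacons leave the field of view, and sensor axes fail. An estimator should converge from any initial guess whenever the remaining data determine the pose.

Izadi and Sanyal [10] derived a continuous-time pose estimator from the Lagrange-d'Alembert principle. Bhatt, Sukumar and Sanyal [4] gave a discrete-time version, whose main theorem asserts almost global asymptotic stability. That theorem requires a fixed set of fully measured beacons and inertial vectors and no noise, and its proof truncates the matrix exponential. The filter is implicit, and an explicit one is left as future work.

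For full vector measurements, global results are available through hybrid observers [18] and linear embeddings [3]. Partial measurements are less well understood. Riccati observers for bearings [8] and scalar measurements [14] need only observability of the linearization, but are local. Linear embeddings [2,19] give global or almost global convergence, but under excitation conditions stronger than observability of the pose. The complementary filter of [15] is almost global for particular sensor arrangements. Optimization-based estimators need only detectability, but must solve nonconvex programs globally (see [1] and its references).

In this paper we obtain an explicit variational filter that converges globally under the necessary condition itself (Theorem 1). In the setting of [4] it is globally exponentially stable and robust to noise, at any step size, with gains satisfying one explicit inequality. The main new ingredient is Lemma 1: if linear equations determine a rotation, then they determine its $10\times10$ moment matrix among all positive semidefinite candidates, with a Lipschitz error bound in the regular case (Lemma 2).

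The moment relaxation itself is standard in static pose problems [6]. There it is known to attain the optimal *value* on exact data, and to fail on some noisy data. We need uniqueness and stability of its *solution*. The moment method for real equations [11] gives exactness at a sufficiently high order, whereas we work at the lowest order. The closest result is Blekherman's description of extreme rays [5], from which Lemma 1(b) follows when there are at least four independent equations. We also borrow the parametrization of a state by an unknown parameter from adaptive observers [20], and a Lyapunov function of the kind used for Polyak's heavy-ball method [7,16].

Section 2 formulates the problem and Section 3 lifts the kinematics. Section 4 derives the filter and Section 5 proves its stability. Section 6 gives examples and Section 7 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation and preliminaries

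Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. For symmetric $X$ we write $X=X_++X_-$ for its positive and negative semidefinite parts. The norm $\|X_-\|$ is the distance from $X$ to the positive semidefinite cone. The gradient of $\frac12\|X_-\|^2$ is $X_-$, which is 1-Lipschitz in $X$. The step size is $h>0$, and a superscript $m$ marks a measured quantity.

The pose $g=(R,b)\in\mathrm{SE}(3)$ consists of the attitude and the inertial position. We put $r=R^Tb$ and
$$d(g,g')=\big(\|R-R'\|^2+|r-r'|^2\big)^{1/2}=\|g^{-1}-g'^{-1}\|.$$

### 2.2 Navigation using partial optical and inertial measurements

At time $i$ the sensors deliver finitely many equations, possibly none, of the form
$$n^T(R_i^Tp-\sigma r_i)=\gamma .\tag{1}$$
Here $p$ is a known beacon position ($\sigma=1$) or inertial vector ($\sigma=0$), and $n$ is a body-frame vector.

A full vector measurement gives three such equations. A camera at the body-frame point $s$ gives two per beacon, with $n$ normal to the line of sight and $\gamma=n^Ts$. A bearing is thus treated as an unoriented line.

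We assume $|p|\le p_{\max}$. Weights are absorbed in $(n,\gamma)$, so that $\sum|n|^2\le1$ at each time, for both exact and measured data. No bound on the position or the velocities is assumed.

## 3 Discretization and Lifting of Rigid Body Kinematics

We use the discrete kinematics of [4]. With body-frame velocities $\Omega_i,\mathrm v_i$, let $F_i=\exp(\frac h2(\Omega_i+\Omega_{i+1})^\times)$ and $u_i=\frac h2(\mathrm v_i+\mathrm v_{i+1})$. Then
$$R_{i+1}=R_iF_i,\qquad r_{i+1}=F_i^Tr_i+u_i.\tag{2}$$
The distance between two solutions $g,g'$ of (2) is constant in time, and we write it $d(g,g')$.

Define
$$z(R)=\tfrac12\begin{bmatrix}1\\ \operatorname{vec}R\end{bmatrix}\in\mathbb R^{10},\qquad \iota=(2,0,\dots,0)^T,\qquad \Phi(F)=\operatorname{diag}(1,F^T\otimes I_3).$$
Then $|z|=1$, $\iota^Tz=1$ and $z(RF)=\Phi(F)z(R)$. The matrix $\Phi(F)$ is orthogonal and fixes $\iota$. Write $z_i=z(R_i)$ and $\Phi_i=\Phi(F_i)$. The equations (1) at time $i$ stack into
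$$C_iz_i-E_ir_i=0,\tag{3}$$
where $C_i$ has rows $2(-\gamma,\operatorname{vec}(pn^T)^T)$, $E_i$ has rows $\sigma n^T$, and $\|E_i\|\le1$.

The estimator receives $C_i^m,E_i^m,u_i^m$ and $F_i^m\in\mathrm{SO}(3)$. The noise level is
$$\varepsilon=\sup_i\Big\{\|C_i^m-C_i\|+|u_i^m-u_i|+(1+|b_i|)\big(\|E_i^m-E_i\|+\|F_i^m-F_i\|\big)\Big\}.$$

Let $\mathcal A$ be the affine hull of $\{z(R)z(R)^T:R\in\mathrm{SO}(3)\}$, let $\mathcal A_0$ be its direction space, and let $\Pi$ be the orthogonal projection of $\mathbb R^{10\times10}$ onto $\mathcal A_0$. Matrices in $\mathcal A$ have trace one, and those in $\mathcal A_0$ have trace zero. Both spaces are invariant under $X\mapsto\Phi(F)X\Phi(F)^T$.

Let $R(q)$ be the rotation given by a unit quaternion $q$. The formula $f_c(q)=c^Tz(R(q))$ identifies $\mathbb R^{10}$ with the quadratic forms on $\mathbb R^4$. A matrix $X=\sum_k\alpha_kz(R(q_k))z(R(q_k))^T$ defines the functional $\ell_X(f)=\sum_k\alpha_kf(q_k)$ on quartic forms, and
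$$\ell_X(f_cf_{c'})=c^TXc'.\tag{4}$$
Thus $X$ and $\ell_X$ determine each other, and $\dim\mathcal A=34$.

## 4 Discrete-time estimation of motion from measurements

In this section all data are measured, and we omit the superscript $m$. The attitude is represented by $X_i\in\mathcal A$, an estimate of $z_iz_i^T$. The position is represented by $M_i\in\mathbb R^{3\times10}$, where $M_iz(R)$ estimates $r_i$ if the attitude is $R$. The kinematics give the predictions
$$\mathcal P^t_i(M)=(F_i^TM+u_i\iota^T)\Phi_i^T,\qquad \mathcal P^r_i(X)=\Phi_iX\Phi_i^T .$$
Their linear parts $A_i^t,A_i^r$ are orthogonal maps. Substituting $M_iz$ for $r$ in (3) leaves the attitude equations $H_iz=0$, where
$$H_i=C_i-E_iM_i,\qquad \bar H_i=H_i/\sqrt{1+\|H_i\|^2}.$$

### 4.1 Explicit pose estimator based on the Lagrange-d'Alembert principle

Fix gains $m,l,k_p,\kappa>0$ and define the convex potentials
$$\mathcal U_i^t(M)=\frac\kappa2\|C_i-E_iM\|^2,\qquad \mathcal U^r_i(X)=\frac{k_p}4\big(\|\bar H_iX\|^2+\|X_-\|^2\big).$$
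For $Y=M$ or $Y=X$, with the matching superscript, the velocity error is $\varphi_{i+1}=(Y_{i+1}-\mathcal P_i(Y_i))/h$. The action and the Rayleigh dissipation are
$$\mathfrak s_d=h\sum_i\Big\{\frac m2\|\varphi_{i+1}\|^2-\mathcal U_i(Y_i)\Big\},\qquad \eta_i=-\frac lh\big(\varphi_i+A_i^{-1}\varphi_{i+1}\big).$$
We apply the discrete Lagrange-d'Alembert principle [13] first to $M$, and then to $X$ with $\bar H_i$ as given data.

**Proposition 1.** *The condition $\delta\mathfrak s_d+h\sum_i\langle\eta_i,\delta Y_i\rangle=0$ for all variations with fixed endpoints is equivalent to the explicit recursion*
$$\varphi_{i+1}=\frac1{m+l}A_i\big[(m-l)\varphi_i-hZ_i\big],\qquad Y_{i+1}=\mathcal P_i(Y_i)+h\varphi_{i+1},\tag{5}$$
*where*
$$Z_i^t=-\kappa E_i^TH_i,\qquad Z_i^r=\frac{k_p}2\Pi\big(\bar H_i^T\bar H_iX_i+(X_i)_-\big).$$

*Proof.* We have $h\,\delta\varphi_{i+1}=\delta Y_{i+1}-A_i\delta Y_i$, and $Z_i$ is the gradient of $\mathcal U_i$. The coefficient of $\delta Y_i$ is therefore $m\varphi_i-mA_i^{-1}\varphi_{i+1}-hZ_i+h\eta_i$. Setting it to zero gives (5). ∎

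The pose is read from the state as follows. Let $\bar R_i$ be the matrix whose vectorization is the last nine entries of $2X_i\iota$. Let $\hat R_i$ be any rotation nearest to $\bar R_i$, and set
$$\hat r_i=M_iz(\hat R_i),\qquad \hat b_i=\hat R_i\hat r_i .$$
For every $R\in\mathrm{SO}(3)$,
$$\|\hat R_i-R\|\le2\|\bar R_i-R\|\le8\|X_i-z(R)z(R)^T\|.\tag{6}$$
The read-out is not fed back. Besides matrix products, a step costs one $10\times10$ symmetric eigendecomposition and one $3\times3$ singular value decomposition.

An initial pose $\hat g$ and velocity error $(\omega,v)\in\mathbb R^6$ are entered as $M=\hat r\iota^T$, $\varphi^t=v\iota^T$ and $X=z(\hat R)z(\hat R)^T$, with $\varphi^r$ the derivative of $zz^T$ in the direction $\hat R\omega^\times$.

Call an estimator *consistent* if it is causal and, when started at $g'_j$ with data that a solution $g'$ of (2) fits exactly, it returns $g'$. The filter (5), started with zero velocity error, is consistent. Indeed, with $z'_i=z(R'_i)$, it preserves the relations $M_iz'_i=r'_i$, $\varphi_i^tz'_i=0$, $X_i=z'_iz_i'^T$ and $\varphi^r_i=0$.

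## 5 Discrete-time globally stable pose estimator

We first show that the convex potential has no spurious zeros.

**Lemma 1.** *Let $W$ be a linear space of quadratic forms on $\mathbb R^4$ whose common real zeros are exactly the multiples of $q\neq0$. Let $\ell$ be a linear functional on quartic forms with $\ell(ff')=0$ for all $f\in W$ and all quadratic $f'$. Then $\ell$ is a multiple of evaluation at $q$ in each of the following cases.*

*(a) The differentials at $q$ of the forms in $W$ span a three-dimensional space, and $\ell(f^2)\ge0$ for every quadratic $f$ with $f(q)=0$.*

*(b) $\ell(f^2)\ge0$ for every quadratic $f$.*

*Proof.* Choose coordinates $(w,x)\in\mathbb R\times\mathbb R^3$ with $q=(1,0)$, and call a quadratic form in $x$ alone a conic. Let $\nu\le3$ be the dimension of the span of the differentials. After a linear change of $x$, the space $W$ is spanned by forms $wx_k-P_k(x)$, $1\le k\le\nu$, with $P_k$ conics, together with a space $W_0$ of conics. Let $\mathcal Z$ be the set of nonzero common real zeros of $W_0$. Points and lines below are those of the real projective plane.

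By Hilbert's theorem [9], every nonnegative quartic form in three variables is a sum of squares of quadratic forms. So $\ell$ is nonnegative on all such quartics. The convex cone generated by point evaluations is closed, so by duality there are distinct points $x^1,\dots,x^n$, suitably scaled, such that
$$\ell(f)=\sum_{j=1}^nf(x^j)\quad\text{for every quartic $f$ in $x$ alone.}$$
Since $\ell(Q^2)=0$ for $Q\in W_0$, every $x^j$ lies in $\mathcal Z$.

It suffices to prove $n=0$. In case (a), repeatedly replacing $wx_k$ by $P_k$ then shows that $\ell$ kills every monomial except $w^4$. In case (b), the Cauchy–Schwarz inequality shows that $\ell(f^2)=0$ implies $\ell(ff')=0$ for all $f'$. Applying this to $f=x_ax_b$ and then to $f=wx_a$ gives the same conclusion. Suppose from now on that $n\ge1$.

**The case $\nu\le1$.** Here (b) holds. If $\nu=0$, or if $\nu=1$ and some $x_1^j\ne0$, then $(w,x^j)$ is a second zero of $W$ for a suitable $w$. Otherwise $\nu=1$ and $\ell(x_1^4)=0$. Hence $\ell(P_1^2)=\ell(w^2x_1^2)=0$, and $(0,x^1)$ is a second zero. Both alternatives are contradictions.

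**Three properties when $\nu\ge2$.** If $\nu=2$, then (b) holds, so the functional $f\mapsto\ell(wx_3f)$ on conics vanishes whenever $\ell(f^2)=0$. It therefore equals $f\mapsto\ell(P_3f)$ for some conic $P_3$. In either case $\ell(wx_kf)=\ell(P_kf)$ for $k=1,2,3$ and all conics $f$.

Put $P=(P_1,P_2,P_3)$ and $G(x)=P(x)\times x$. A zero of $G$ in $\mathcal Z$ satisfies $P(x)=wx$ for some $w$, and gives a second zero of $W$. Hence
$$G\text{ has no zero in }\mathcal Z.\tag{7}$$
The field $G$ is tangent to the unit sphere and so vanishes somewhere. Thus $W_0\neq0$.

The tensor $T_{kab}=\sum_j(P_kx_ax_b)(x^j)=\ell(wx_kx_ax_b)$ is totally symmetric. Equivalently,
$$\sum_jG(x^j)(x^j)^T=0.\tag{8}$$
Also $\ell(w^2x_kx_a)=\ell(P_kP_a)$ whenever $\min(k,a)\le\nu$. Since $\ell(w^2Q)=0$ for $Q\in W_0$, we obtain, with $e_3=(0,0,1)^T$,
$$\sum_jQ(P(x^j))=0\qquad\text{for }Q\in W_0,\text{ provided that }\nu=3\text{ or }Q(e_3)=0.\tag{9}$$

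Statements (7), (8) and the identity in (9) are preserved by linear changes of $x$, with $P$ transformed as a vector. We also note a consequence of (7):

$(*)$ *If the line $x_k=0$ lies in $\mathcal Z$, then $P_k$ is not identically zero on it.*

Otherwise $G$ would reduce on that line to a single binary cubic, which has a real zero.

**Case 1: all but at most one of the points lie on a line, say $x_3=0$.** If one point lies off the line, the third column of (8) gives $G=0$ there. If $n\le2$, the $x^j$ are linearly independent, and (8) gives $G(x^j)=0$. Both contradict (7).

If $n\ge3$ and all points are on the line, then the line lies in $\mathcal Z$. For $a,b\le2$ we have $T_{3ab}=T_{a3b}=0$, so $\sum_jP_3(x^j)^2=0$. Then $P_3$ has three zeros on the line and vanishes on it, contradicting $(*)$.

**Case 2: $n=4$ and Case 1 fails.** No three points are collinear. Up to scale they satisfy a single linear relation $\sum_j\alpha_jx^j=0$, and all $\alpha_j\ne0$. Each row of (8) is such a relation, so $G(x^j)=\alpha_jG_0$ for a fixed vector $G_0$. Since $G(x^j)\perp x^j$ for every $j$, we get $G_0=0$, contradicting (7).

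**Case 3: $n\ge5$ and Case 1 fails.** By Bézout's theorem, two independent conics through five points share a line and meet in at most one further point. Hence $W_0=\mathbb RQ$. The zeros of $Q$ are not contained in a line, so $Q$ is indefinite, of rank two or three.

Suppose first that $\nu=2$ and $Q(e_3)\neq0$. A zero of $G_3=P_1x_2-P_2x_1$ in $\mathcal Z$ would give a second zero of $W$, so there is none. This excludes rank two, since a cubic has a zero on every line. In rank three, $\mathcal Z$ consists of two opposite connected half-cones. Choose a linear form $\lambda$ that is positive on one of them. Then $\lambda G_3$ has a constant nonzero sign on $\mathcal Z$, contradicting (8).

We may therefore use the identity in (9), and bring $Q$ to normal form.

*Rank two: $Q=x_1x_2$.* Let $\sum'$ run over the points with $x_1=0$, and $\sum''$ over the others. Since Case 1 fails, each of the two lines carries at least two of the points other than $e_3$. From $T_{12b}=T_{21b}=T_{b12}=0$ we get
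$$\textstyle\sum'P_1x_2x_b=0,\qquad \sum''P_2x_1x_b=0\qquad(b=1,2,3).$$
Put $S_1=\sum'P_1x_3^2$, $S_2=\sum''P_2x_3^2$ and $a_k=P_k(e_3)$. On the line $x_1=0$, a conic $f$ equals $f(e_3)x_3^2$ plus a multiple of $x_2$. Hence $\sum'P_1f=f(e_3)S_1$, and likewise $\sum''P_2f=f(e_3)S_2$. Together with (9), this gives
$$\textstyle\sum'P_1^2=a_1S_1,\qquad\sum''P_2^2=a_2S_2,\qquad a_2S_1+a_1S_2=0 .$$
If $a_1=0$, then $P_1$ vanishes at $e_3$ and at two more points of $x_1=0$, contradicting $(*)$. So $a_1\ne0$, and similarly $a_2\neq0$. But
$$\textstyle a_2^2\sum'P_1^2+a_1^2\sum''P_2^2=a_1a_2(a_2S_1+a_1S_2)=0,$$
so both sums of squares vanish. One of them contains at least three points, which again contradicts $(*)$.

*Rank three: $Q=x_1x_3-x_2^2$.* Changing the signs of the $x^j$ if necessary, parametrize $x=(s^2,st,t^2)$. The $P_k$ become binary quartics, and
$$G=(tB,\,-tA-sB,\,sA),\qquad A=tP_1-sP_2,\qquad B=tP_2-sP_3 .$$
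By (7), the quintics $A,B$ have no common real zero. Their greatest common divisor $D$ is therefore definite, of degree $\delta\in\{0,2,4\}$.

Summation over the $n$ points is a functional on binary octics that is positive on positive definite forms. By (8) it kills the products of $sA$, $tB$ and $tA+sB$ with all quadratics. These products span
$$\mathcal I=\{UA+VB:\ U,V\text{ cubic}\}.$$
By (9) the functional also kills $Q(P)=P_1P_3-P_2^2$. We obtain a contradiction by finding a definite octic in $\mathcal I+\mathbb RQ(P)$.

Two coprime binary forms of degree $k$ generate all forms of degree at least $2k-1$, because their Sylvester matrix is invertible. If $\delta>0$, then $8-\delta\ge2(5-\delta)-1$. So $\mathcal I$ contains the definite form $D\,(s^2+t^2)^{4-\delta/2}$.

If $\delta=0$, then $A,B$ satisfy no relation with coefficients of degree below five, and $\dim\mathcal I=8$. Moreover,
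$$sQ(P)=P_2A-P_1B,\qquad tQ(P)=P_3A-P_2B.$$
If $Q(P)=UA+VB$, comparing coefficients gives $P_1=-sV$ and $P_2=-tV$. Then $A=0$, which is impossible. Hence $\mathcal I+\mathbb RQ(P)$ is the whole nine-dimensional space of octics. ∎

**Lemma 2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Let $R\in\mathrm{SO}(3)$, $z=z(R)$, and let $\Lambda\succeq0$ satisfy*
$$\operatorname{tr}\Lambda\le1,\qquad\Lambda z=0,\qquad z(R')^T\Lambda z(R')\ge\omega(\|R'-R\|)\quad\text{for all }R'\ne R .$$
*For $X\in\mathcal A$ put $\mathcal J(X)=\operatorname{tr}(X\Lambda X)+\|X_-\|^2$.*

*(a) For each $\delta>0$ there is $\mu'>0$, depending only on $\omega$ and $\delta$, such that $\mathcal J(X)\ge\mu'$ whenever $\|X-zz^T\|\ge\delta$.*

*(b) If $\omega(s)=\mu s^2$, then $\mathcal J(X)\ge\mu'\|X-zz^T\|^2$ on $\mathcal A$, where $\mu'>0$ depends only on $\mu$.*

*Proof.* (a) Otherwise there is a sequence of triples $(R,\Lambda,X)$ with $\mathcal J\to0$ and $\|X-zz^T\|\ge\delta$. It is bounded, because $\operatorname{tr}X=1$ and $X_-\to0$. A limit point satisfies $X\succeq0$, $\Lambda X=0$ and $X\ne zz^T$, and $R$ is the only zero of $z(\cdot)^T\Lambda z(\cdot)$. Apply Lemma 1(b) to $W=\{f_c:c\in\operatorname{range}\Lambda\}$ and $\ell_X$. By (4), $X$ is a multiple of $zz^T$. The traces agree, so $X=zz^T$, a contradiction.

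(b) Let $P_z=I-zz^T$, and for $D\in\mathcal A_0$ put
$$\mathcal J_0(D)=\operatorname{tr}(D\Lambda D)+\|(P_zDP_z)_-\|^2 .$$
If $\mathcal J_0(D)=0$, then $\Lambda D=0$ and $c^TDc\ge0$ for all $c\perp z$. The quadratic lower bound supplies the rank hypothesis of Lemma 1(a). So $D$ is a multiple of $zz^T$, and being traceless it is zero.

The admissible triples $(R,\Lambda,D)$ with $\|D\|=1$ form a compact set. By continuity and homogeneity, $\mathcal J_0(D)\ge\mu'\|D\|^2$. Finally, for $D=X-zz^T$ we have $D\Lambda D=X\Lambda X$ and $P_zDP_z=P_zX_+P_z+P_zX_-P_z$. Thus $\mathcal J_0(D)\le\mathcal J(X)$. ∎

The next lemma is the discrete Lyapunov analysis. Put
$$\beta=\frac{m-l}{m+l},\qquad\theta=|\beta|<1,\qquad a=\frac{h^2}{2l}.$$

**Lemma 3.** *Let $l\neq m$ and $h^2L<4\min(m,l^2/m)$. On a Euclidean space, let $A_i$ be orthogonal maps, $Z_i$ be $L$-Lipschitz maps, and $\psi_i\ge0$ be $\sqrt L$-Lipschitz functions, with*
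$$\langle Z_i(x),x\rangle\ge\psi_i(x)^2,\qquad|Z_i(x)|^2\le L\psi_i(x)^2 .$$
*Consider*
$$\varphi_{i+1}=\frac{A_i[(m-l)\varphi_i-hZ_i(x_i)]}{m+l},\qquad x_{i+1}=A_ix_i+h\varphi_{i+1}.$$
*Define $\zeta_i=h\varphi_i/(1-\beta)$ and*
$$V_i=|x_i+\beta\zeta_i|^2+\theta|\zeta_i|^2,\qquad \Psi_{i,K}(x)=\sum_{k=i}^{i+K-1}\psi_k(A_{k-1}\cdots A_ix)^2 .$$
*Then $V_i$ is nonincreasing, and for every $K\ge1$,*
$$|\varphi_i|^2+\Psi_{i,K}(x_i)\le c_K(V_i-V_{i+K}).\tag{10}$$
*Suppose also that $\Psi_{i,K}(x)\ge\mu|x|^2$ for all $i,x$, and that a disturbance of norm $\delta_i$ is added to $(x_{i+1},\varphi_{i+1})$ at each step. Then*
$$|x_i|+|\varphi_i|\le c\rho^{i-j}(|x_j|+|\varphi_j|)+c\sum_{k=j}^{i-1}\rho^{i-k}\delta_k,\tag{11}$$
*with $c$ and $\rho<1$ depending only on $h,m,l,L,K,\mu$.*

*Proof.* An orthogonal change of frame at each time reduces to $A_i=I$. With $Z=Z_i(x_i)$,
$$\zeta_{i+1}=\beta\zeta_i-aZ,\qquad x_{i+1}+\beta\zeta_{i+1}=x_i+\beta\zeta_i-aZ .$$
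Expanding and completing the square gives the exact identity
$$V_{i+1}-V_i=-2a\langle Z,x_i\rangle+a^2\frac{1+\theta}{1-\theta}|Z|^2-\theta(1-\theta^2)\Big|\zeta_i+\frac{a\operatorname{sgn}\beta}{1-\theta}Z\Big|^2 .$$
Since $\frac{1+\theta}{1-\theta}=\max(m/l,l/m)$, the gain condition says $aL\frac{1+\theta}{1-\theta}<2$. Therefore
$$V_i-V_{i+1}\ge c^{-1}\big(\psi_i(x_i)^2+|\zeta_i|^2\big).$$
We also have $\psi_k(x_i)\le\psi_k(x_k)+2\sqrt L\sum_{i<k'\le k}|\zeta_{k'}|$. Summing over the window yields (10).

Under the additional hypothesis, (10) contracts the norm $\sqrt V$ by a fixed factor every $K$ steps. The one-step map is uniformly Lipschitz, so disturbances change the state after $K$ steps by at most a constant times their sum. Iterating gives (11). ∎

We now state the observability conditions, which concern the exact data only. For a solution $g'$ of (2), let
$$\mathcal R_{i,N}(g')=\Big(\sum_{k=i}^{i+N-1}|C_kz(R'_k)-E_kr'_k|^2\Big)^{1/2}.$$

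**Assumption 1** (uniform distinguishability). For every $\delta>0$ there are $N$ and $\mu>0$ such that $\mathcal R_{i,N}(g')\ge\mu$ for all $i$ and all $g'$ with $d(g',g)\ge\delta$.

**Assumption 2** (linear growth). There are $N$ and $\mu>0$ such that $\mathcal R_{i,N}(g')\ge\mu\,d(g',g)$ for all $i$ and all $g'$.

Assumption 2 implies Assumption 1. The estimation errors are
$$\mathcal E_i=|M_iz_i-r_i|+|\varphi_i^tz_i|+\|X_i-z_iz_i^T\|+\|\varphi_i^r\|,\qquad \mathcal F_i=d(\hat g_i,g_i)+\mathcal E_i .$$
The distance from the filter state to the lifted true pose is
$$\Delta_i=\|M_i-r_i\iota^T\|+\|\varphi_i^t\|+\|X_i-z_iz_i^T\|+\|\varphi_i^r\|\ \ge\ \mathcal E_i .$$
For a start from $(\hat g_j,\omega,v)\in\mathrm{SE}(3)\times\mathbb R^6$, we have $\Delta_j\le c\,(d(\hat g_j,g_j)+|\omega|+|v|)$.

**Theorem 1.** *Let $h>0$, and choose positive gains with $l\ne m$ and*
$$h^2\max(k_p,\kappa)<4\min(m,l^2/m).$$
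*Start the filter (5) at any time $j$ from any state.*

*(i) Under Assumption 1, for all $\Delta,\delta>0$ there are $T$ and $\varepsilon_0>0$ such that $\Delta_j\le\Delta$ and $\varepsilon\le\varepsilon_0$ imply $\mathcal F_i\le\delta$ for all $i\ge j+T$. In particular, with exact data $\mathcal F_i\to0$ from every initial state. With exact data and $\Delta_j\le1$, also $\mathcal F_i\le c\Delta_j$ for all $i\ge j$.*

*(ii) Under Assumption 2, there are $c,\varepsilon_*>0$ and $\rho\in(0,1)$ such that*
$$\mathcal F_i\le c\rho^{\,i-j}\Delta_j+c\,\varepsilon\qquad(i\ge j),\tag{12}$$
*provided that $\|E_k^m-E_k\|+\|F_k^m-F_k\|\le\varepsilon_*$ for all $k$. The noise in $C$ and $u$ may be arbitrarily large.*

*(iii) Conversely, suppose that some consistent estimator has the first property in (i), respectively satisfies (12), with $\mathcal F_i$ and $\Delta_j$ replaced by $d(\hat g_i,g_i)$ and $d(\hat g_j,g_j)$. Then Assumption 1, respectively Assumption 2, holds.*

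*In (i) and (ii), the constants depend only on $h$, the gains, $p_{\max}$, the constants of the assumption and, where they appear, $\Delta$ and $\delta$.*

*Proof.* Below, $c$ denotes a constant that may change from line to line.

**Step 0: reduction to $r\equiv0$.** Replace $M_i$ by $M_i-r_i\iota^T$. The filter keeps its form, with data $C_i^m-E_i^mr_i\iota^T$ and $u_i^m-u_i+(F_i^m-F_i)^Tr_i$. Replace also $r'$ by $r'-r$. This preserves the residuals, the assumptions and all errors, and changes the noise level by at most a constant factor.

The new exact matrix $C_i$ has rows $2(-n^TR_i^Tp,\operatorname{vec}(pn^T)^T)$. We may therefore assume
$$r_i=u_i=0,\qquad C_iz_i=0,\qquad\|C_i\|\le3p_{\max}.$$
By (6),
$$\mathcal F_i\le c(1+\Delta_i)\min(1,\mathcal E_i).\tag{13}$$
For a window starting at $i$, write $O_k=F_i\cdots F_{k-1}$, with $O_i=I$. Assumption 1 with $R'=R$ and $|r'|=1$ gives, by homogeneity,
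$$\sum_{k=i}^{i+N-1}|E_kO_k^Tx|^2\ge\mu^2|x|^2\qquad(x\in\mathbb R^3).\tag{14}$$
Choose $\varepsilon_*$ so that (14) holds for the measured $E,F$ with $\mu/2$ in place of $\mu$.

**Step 1: an absorbing ball.** We claim that, for some $c_1$ and $\rho_1<1$,
$$\Delta_i\le c_1\rho_1^{i-j}\Delta_j+c_1(1+\varepsilon).\tag{15}$$
All data in this step are measured. For $M$, apply (11) with $Z_i(M)=\kappa E_i^TE_iM$ and $\psi_i=\sqrt\kappa\|E_iM\|$. The window condition is (14). The terms containing $C_i$ and $u_i$ are disturbances of size at most $c(1+\varepsilon)$.

For $X$, let $R^\circ_{i+1}=R^\circ_iF_i^m$ and $x_i=X_i-z(R_i^\circ)z(R_i^\circ)^T\in\mathcal A_0$. Apply (11) with
$$Z_i(x)=\tfrac{k_p}2\Pi(\bar H_i^T\bar H_ix+x_-),\qquad\psi_i(x)^2=\tfrac{k_p}2(\|\bar H_ix\|^2+\|x_-\|^2).$$
Since $\|\bar H_i\|\le1$, the hypotheses hold with $L=k_p$, and $\|Z_i^r-Z_i(x_i)\|\le k_p$. A traceless $x$ satisfies $\|x_+\|\le\operatorname{tr}x_+=-\operatorname{tr}x_-\le\sqrt{10}\|x_-\|$. So the window condition holds with $K=1$. This proves (15).

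In Steps 2–4 the data are exact and $\Delta_j\le\Sigma$. By (15) the state is bounded for $i\ge j$, and constants may depend on $\Sigma$.

**Step 2: the translational error.** Put $y_i=M_iz_i$ and $v_i=\varphi^t_iz_i$. Multiplying the translational equations by $z_{i+1}=\Phi_iz_i$ gives the system of Lemma 3, with $A_i=F_i^T$ and $Z_i(y)=\kappa E_i^TE_iy$. By (14), for some $\rho_0<1$,
$$|y_i|+|v_i|\le c\rho_0^{i-j}(|y_j|+|v_j|).\tag{16}$$
The pair $(y_i\iota^T,v_i\iota^T)$ solves the homogeneous translational equations. Hence $M_i^\circ=M_i-y_i\iota^T$ and $\varphi_i^\circ=\varphi^t_i-v_i\iota^T$ form another bounded solution of the full translational equations. With $H_i^\circ=C_i-E_iM_i^\circ$,
$$\varphi^\circ_iz_i=0,\qquad H_i^\circ z_i=0,\qquad\|H_i^\circ-H_i\|\le2|y_i| .$$

**Step 3: eliminating the position preserves observability.** Fix $i\ge j$ and $R'\in\mathrm{SO}(3)$. For $k\ge i$, put
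$$z'_k=z(R'O_k),\qquad x_k=O_kM_k^\circ z_k',\qquad\zeta_k=\frac h{1-\beta}O_k\varphi_k^\circ z'_k,\qquad f_k=a\kappa\,O_kE_k^TH_k^\circ z'_k .$$
Then (5) gives
$$\zeta_{k+1}=\beta\zeta_k+f_k,\qquad x_{k+1}+\beta\zeta_{k+1}=x_k+\beta\zeta_k+f_k .$$
Also $|\zeta_i|\le c\|R'-R_i\|$, because $\varphi_i^\circ z_i=0$.

Let $g'$ be the solution of (2) with attitude $R'O_k$ and $r'_k=O_k^T(x_i+\beta\zeta_i)$. Its residual is
$$C_kz'_k-E_kr'_k=H_k^\circ z'_k+E_kO_k^T(x_k-x_i-\beta\zeta_i).$$
The recursions bound the last bracket by $c\sum_{i\le k'<k}|H^\circ_{k'}z'_{k'}|+\theta^{k-i}|\zeta_i|$. Consequently, for all $J,N\ge1$, with $c$ independent of both,
$$\mathcal R_{i+J,N}(g')\le cN\Big(\sum_{k=i}^{i+J+N-1}|H_k^\circ z'_k|+\theta^J\|R'-R_i\|\Big).\tag{17}$$

Let $\bar H_k^\circ$ be the normalization of $H_k^\circ$, and define
$$\Lambda_i=\sum_{k\ge i}2^{i-k-1}\,\Phi(O_k)^T\bar H_k^{\circ T}\bar H_k^\circ\,\Phi(O_k).$$
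Then $\operatorname{tr}\Lambda_i\le1$ and $\Lambda_iz_i=0$. Since $H^\circ$ is bounded, the sum in (17) is at most $c_{J,N}\,(z(R')^T\Lambda_iz(R'))^{1/2}$.

Now $d(g',g)\ge\|R'-R_i\|$. Under Assumption 1, given $\delta$, take the corresponding $N,\mu$, and then $J$ so large that the last term of (17) is at most $\mu/2$. This bounds $z(R')^T\Lambda_iz(R')$ away from zero for $\|R'-R_i\|\ge\delta$, uniformly in $i$ and in the solution. So $(R_i,\Lambda_i)$ satisfies the hypotheses of Lemma 2 with a common $\omega$.

Under Assumption 2, take $J$ with $cN\theta^J\le\mu/2$. The same estimate then gives a quadratic $\omega$.

**Step 4: the rotational error.** Now let $x_i=X_i-z_iz_i^T$. For $X=x+z_iz_i^T$, put
$$Z_i(x)=\tfrac{k_p}2\Pi(\bar H_i^{\circ T}\bar H^\circ_ix+X_-),\qquad\psi_i(x)^2=\tfrac{k_p}2(\|\bar H^\circ_ix\|^2+\|X_-\|^2).$$
Since $z_i^TX_-z_i\le0$, the hypotheses of Lemma 3 hold with $L=k_p$. The actual rotational error obeys this system with disturbances of norm at most $c|y_i|$. Splitting the series $\Lambda_i$ after $K$ terms gives
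$$\tfrac2{k_p}\Psi_{i,K}(x)\ge\mathcal J(X)-2^{-K}\|x\|^2,\tag{18}$$
where $\mathcal J$ is formed with $\Lambda_i$.

Under Assumption 2, Lemma 2(b) and (18) give the window condition for a fixed large $K$. Then (11) and (16) yield
$$\mathcal E_i\le c_2\rho_2^{i-j}\mathcal E_j,\qquad\rho_2<1.\tag{19}$$

Under Assumption 1, we have $\sqrt{V_{i+1}}\le\sqrt{V_i}+c|y_i|$. With (16) and (13), this proves the last assertion of (i).

To prove convergence, start the undisturbed system at a time $i'\ge j$ from the actual state. It remains bounded, since $V$ does not increase. Fix $\delta_1>0$. While $V\ge\delta_1$, one of $\|x\|,\|\varphi^r\|$ is bounded away from zero. By Lemma 2(a), (18) and (10), there is then a $K$ such that $V$ drops by a fixed amount every $K$ steps. Hence $V\le\delta_1$ after a number $T_1$ of steps that does not depend on $i'$.

At time $i'+T_1$, the actual solution differs from the undisturbed one by at most $c_{T_1}\sup_{k\ge i'}|y_k|$. This is small when $i'-j$ is large. We have proved:
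$$\text{for all }\Sigma,\delta>0\text{ there is }T\text{ such that }\ \Delta_j\le\Sigma\ \Longrightarrow\ \mathcal E_i\le\delta\quad(i\ge j+T).\tag{20}$$

**Step 5: noise.** On bounded sets, the update (5) is Lipschitz in the state and the data. Suppose $\varepsilon\le1$. Over any fixed number of steps, a noisy solution and an exact-data solution started from the same state in a bounded set then differ by at most $c\varepsilon$.

For (i), the noisy solution is bounded by (15). Compare it at time $i$ with the exact-data solution started from its state at time $i-T$. Then (20) and (13) give the claim.

For (ii), let $i_0\ge j$ be the first index with $\rho_1^{i_0-j}\Delta_j\le1$. If $\varepsilon>1$ or $i<i_0$, then (12) follows directly from (13) and (15).

Otherwise $\Delta_i\le3c_1$ for all $i\ge i_0$. Use (19) with $\Sigma=3c_1$, and choose $K$ with $c_2\rho_2^K\le\frac12$. The comparison gives
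$$\mathcal E_{i+K}\le\tfrac12\mathcal E_i+c\varepsilon,\qquad \mathcal E_{i+k}\le c(\mathcal E_i+\varepsilon)\quad(0\le k\le K).$$
Hence $\mathcal F_i\le c\,2^{-(i-i_0)/K}\mathcal E_{i_0}+c\varepsilon$.

Finally, $\mathcal E_{i_0}\le c\rho_1^{i_0-j}\Delta_j$. This is clear if $i_0=j$. If $i_0>j$, it follows from $\mathcal E_{i_0}\le3c_1$ and $\rho_1^{i_0-j}\Delta_j>\rho_1$. This proves (12).

**Step 6: necessity.** We use the usual indistinguishability argument (compare [1]). Given $g'$, alter the numbers $\gamma$ at times $j,\dots,j+T$ so that $g'$ fits them exactly. These are noisy data for $g$, with $\varepsilon\le2\mathcal R_{j,T+1}(g')$ and exact $E,F$. A consistent estimator started at $g'_j$ returns $g'_{j+T}$.

If (12) holds, then
$$d(g',g)\le c\rho^Td(g',g)+2c\,\mathcal R_{j,T+1}(g').$$
Choosing $c\rho^T\le\frac12$ gives Assumption 2.

If the property in (i) holds, use it with accuracy $\delta/2$. We obtain $2\mathcal R_{j,T+1}(g')>\varepsilon_0$ whenever $\delta\le d(g',g)\le\Delta$. The case $R'=R$, $|r'-r|=1$ gives (14). Hence $\mathcal R_{j,N}(g')\ge\mu|r'-r|-c$ for every $g'$, which covers all large distances. So Assumption 1 holds. ∎

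## 6 Examples

**Full vector measurements.** Suppose a fixed set of beacons and inertial vectors is fully measured with fixed weights, as in [4]. Assume there is at least one beacon, and two non-collinear vectors among the inertial vectors and the beacon differences. These two vectors and their cross product bound $\|R'-R\|$ by the residual, and the beacon then bounds $|r'-r|$. So Assumption 2 holds with $N=1$, and (12) applies.

For a fully measured vector, the norm of the residual is constant along (2). It is therefore enough that each member of such a set be seen once in every window of a fixed length.

**Seven scalar measurements.** Let the body be at rest with $R=I$. Measure a beacon at the origin fully, which determines $r$. Add, with suitable weights, four equations of type (1):
$$R_{12}=R_{23}=R_{31}=0,\qquad(1,1,0)\,R\,(2,-1,0)^T=1 .$$
The first three have eight solutions: four diagonal rotations and four signed cyclic permutations. On the diagonal ones the fourth function takes the values $1,3,-3,-1$, and on the others $\pm2$. So $I$ is the only solution. It is regular, and Assumption 2 holds by compactness.

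The filter (5) is therefore globally exponentially stable. Three natural alternatives fail on these data.

- A linear embedding of $(R,r)$ has twelve unknowns and seven equations, so it is unobservable.
- The convex hull of $\mathrm{SO}(3)$, used in [12], contains the false solution $\frac23\operatorname{diag}(1,-1,-1)+\frac13\operatorname{diag}(-1,1,-1)$.
- If the fourth equation has a small weight, the least-squares potential on $\mathrm{SO}(3)$ has a strict local minimum near $\operatorname{diag}(1,-1,-1)$, by the implicit function theorem. This traps a damped estimator that descends that potential.

Seven equations per window is the minimum for Assumption 2. With six, eliminating $r$ leaves three forms, so $\nu=3$ and $W_0=0$, which the proof of Lemma 1 excludes.

**An unobservable linearization.** Keep the beacon, and replace the four equations by $R_{11}=R_{22}=1$. Again $I$ is the only solution, so Assumption 1 holds. Both attitude residuals are of second order at $I$, and the observability hypotheses of the local results [8,14] fail. By Theorem 1, no consistent estimator satisfies (12), but the filter (5) still converges from every initial state.

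## 7 Conclusions

We have constructed an explicit discrete Lagrange-d'Alembert pose estimator with convex potentials. It converges globally and robustly exactly when some consistent estimator does, and the same holds for the exponential estimate (12). Its gains require no knowledge of the motion or of the observability constants. The topological obstruction on $\mathrm{SE}(3)$ [17] does not apply, because the state space is affine and only the read-out is discontinuous.

The price is a state of dimension 128. The convergence rate comes from a compactness argument and is not explicit, and we have not tested the filter numerically. Velocity biases contribute to the error bound but are not estimated. Range-only measurements and the orientation of bearings lie outside the model (1). Whether these admit an equally lossless lifting is left open.
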